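\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\YY}{\mathcal Y}
\newcommand{\FF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\rev}{rev}
\def\StackSPT{\textsc{StackSPT}\xspace}
\def\DEF#1{\textbf{\emph{#1}}}

\begin{document}

\title{Stackelberg Shortest Path Tree Game\\ with $k$ Priceable Edges, Faster than $n^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed graph with $n$ vertices, $m$ edges and a root $r$. All edges have a fixed cost, except for $k$ edges whose nonnegative prices we may choose. The demand of each vertex is then routed along a shortest path tree from $r$, and each unit of demand pays for our edges on its route. The Stackelberg shortest path tree game asks for the prices of largest revenue. For constant $k\ge 2$, Cabello (2012) solved it in $O(m+n^k\log^{k-1}n)$ time.

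We show that there is a very small absolute constant $\delta>0$ such that, for every constant $k\ge 2$, the game can be solved exactly and deterministically in $O(m+n^{(1-\delta)k})$ time on a real RAM. If costs and demands are integers bounded by a polynomial in $n$ that does not depend on $k$, we also give an algorithm with running time $O(m+n^{7k/8+O(\log k)})$.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg pricing game} on a network, a \emph{leader} sets the prices of the edges she owns. A \emph{follower} sees these prices and buys the cheapest subnetwork that serves his purpose. Labb\'e et al.~\cite{lms} introduced the version in which the follower needs a path, and Cardinal et al.~\cite{cardinal} the one in which he needs a spanning tree; see~\cite{hoesel} for a survey and~\cite{bhk,joret} for results on approximation. We study the version of Bil\`o et al.~\cite{bgpw}, where the follower builds a shortest path tree and pays for each edge in proportion to its use.

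\paragraph{The shortest path tree game.}
We use the formulation of Cabello~\cite{cabello}. An instance of \StackSPT has the following parts:
\begin{itemize}
\item A directed graph $G=(V,E)$ with $n$ vertices, $m$ edges and a root $r$ that reaches every vertex.
\item A set $E_P\subseteq E$ of $k$ \DEF{priceable} edges, and a \DEF{cost} $c(e)>0$ for each other edge $e$.
\item A \DEF{demand} $\phi(v)\ge0$ for each vertex $v$.
\end{itemize}
A \DEF{price function} $p\colon E_P\to\RR_{\ge0}$, together with $c$, gives a length to every edge. The \DEF{toll} $p(\pi)$ of a path $\pi$ is the total price of its priceable edges. A shortest path tree from $r$ earns the sum, over all vertices $v$, of $\phi(v)$ times the toll of its path to $v$. The \DEF{revenue} $\rho(p)$ is the largest amount earned by a shortest path tree, and the task is to find a price function of largest revenue.\footnote{Prices are strictly positive in~\cite{cabello}. We allow price $0$ so that the maximum is always attained. The supremum is the same: for small $\varepsilon>0$, every shortest path for the positive prices $p_\varepsilon=(1-\varepsilon)p+\varepsilon^2$ is a shortest path of largest toll for $p$, so $\rho(p_\varepsilon)\to\rho(p)$ as $\varepsilon\to0$.}

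If Dijkstra's algorithm compares paths first by length and then by fixed cost, it finds a tree that is best for all vertices at once. Hence
\begin{equation}\label{eq:rho}
\rho(p)=\sum_{v\in V}\phi(v)\cdot\max\{p(\pi)\mid \pi\text{ is a shortest path from $r$ to $v$}\}.
\end{equation}
The vertices of positive demand are the \DEF{customers}. We assume that there is at least one. We also assume that each of them can be reached from $r$ in $G-E_P$, since otherwise the revenue is unbounded.

\paragraph{Our results and comparison.}
\StackSPT is NP-hard when $k$ is part of the input~\cite{bgpw}, and we treat $k\ge2$ as a constant. The method of Bil\`o et al.\ evaluates $O(n^k)$ candidate price functions. Cabello~\cite[Theorem~8 and Corollary~9]{cabello} gave a data structure that evaluates each of them in $O(\log^{k-1}n)$ time, and so solved \StackSPT in $O(m+n^k\log^{k-1}n)$ time. We know of no later algorithm with a smaller exponent of $n$, for any $k\ge 2$.

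Faster evaluation alone cannot lower this exponent, and we do not improve the time for a single evaluation. Instead we find the best candidate without looking at most of them.
\begin{itemize}
\item For real costs and demands and every $k\ge2$, we solve \StackSPT in $O(m+n^{(1-\delta)k})$ time, where $\delta>0$ does not depend on $k$ (Theorem~\ref{thm:real}). The value of $\delta$ given by our proof is extremely small.
\item If costs and demands are integers at most $M$, we solve it in time
\[
O\bigl(m+n^{7k/8}\,(nM)^{2\log_2(k+1)+5}\bigr)
\]
(Theorem~\ref{thm:integer}). This is the better bound when $M$ is at most a fixed power of $n$ and $k$ is large.
\end{itemize}
The first result uses the algorithm of Alman and Vassilevska Williams~\cite{avw} for selected entries of a thin matrix product, in the form given by Karingula and Lovett~\cite{kl}. Some tool of this strength is needed: we show in Lemma~\ref{le:conv} that the case $k=2$ is as hard as $(\min,+)$-convolution, whose first truly subquadratic algorithm appeared in~\cite{avw}. The second result needs only square matrix multiplication. Its constant $7/8$ is $(3+\omega)/6$ with the recent bound $\omega\le9/4$~\cite{openai,pass}.

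As in~\cite{cabello}, we first fix how the priceable edges are nested in the tree. Each customer then chooses among $k+1$ options, as in product pricing~\cite{hlms}. From there we use three ideas.
\begin{itemize}
\item We cover the space of prices with $O(n^{k/2})$ cells, in each of which every customer has at most two relevant options. The model is the partition of Overmars and Yap~\cite{oy} for axis-parallel hyperplanes. Our hyperplanes have $\binom{k+1}2$ linearly dependent normals, so we need a different construction, which handles the directions in order of their local scale.
\item Inside a cell the revenue is a sum of functions of two variables. We split the variables into groups and search with matrix products, as Ne\v{s}et\v{r}il and Poljak~\cite{np} do for cliques.
\item For real inputs, we reduce this search to counting the outcomes of comparisons. This builds on the work on real 3SUM and shortest paths in~\cite{fredman,gp,cvx,avw,cimy}. Our comparisons are not linear. Nonlinear comparisons were treated geometrically by Barba et al.~\cite{barba}, and by Chan~\cite{chan} in combination with matrix multiplication.
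\end{itemize}

\paragraph{Notation.}
All algorithms are deterministic and run on a real RAM. Hidden constants may depend on $k$, and $\tO$ also hides polylogarithmic factors. The priceable edges are $e_1,\dots,e_k$, where $e_i$ goes from $s_i$ to $t_i$. We set $t_0=r$, $K=\{0,\dots,k\}$ and $\Phi=\sum_v\phi(v)$. Distances under the prices $p$ are denoted by $d_p$, and distances in $G-E_P$ by $d_\infty$. Throughout, $q=\lceil\sqrt n\,\rceil$.

A \DEF{pair} or \DEF{triple} is a subset of $K$ with two or three elements. Vectors $y\in\RR^K$ always have $y_0=0$. For a pair $e=\{i,j\}$ with $i<j$ we write $y_e=y_i-y_j$. A function on $\RR$ has $b$ \DEF{pieces} if $\RR$ is partitioned into $b$ intervals, possibly single points, on each of which the function is affine. It need not be continuous.

\section{Range searching, subdivisions and matrix products}

We collect the known results that we use. Dimensions are constant in the first three.

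\begin{theorem}[see~\cite{willard}]\label{thm:range}
A set of $n$ weighted points in $\RR^d$ can be preprocessed in $\tO(n)$ time so that, for any product of $d$ intervals, the total weight of the points inside is found in $\tO(1)$ time. These points can be listed in $\tO(1)$ additional time each.
\end{theorem}

The regions in the next theorem are the leaves of a balanced box-decomposition tree.

\begin{theorem}[\cite{amnsw}]\label{thm:bbd}
Given $n$ points in the plane, we can subdivide an axis-parallel square containing them into $O(n)$ regions, in $O(n\log n)$ time, with the following properties. Each region is an axis-parallel rectangle or the difference of two nested ones, and has at most one of the points in its interior. Call the longest side length of its outer rectangle the \emph{size} of a region. For all $w,w'>0$, a disk of radius $w'$ meets $O((1+w'/w)^2)$ regions of size at least $w$.
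\end{theorem}

A hyperplane \emph{crosses} a set if it meets the set without containing it. The simplices below are the faces of all dimensions of a cutting.

\begin{theorem}[\cite{chazelle}]\label{thm:cutting}
Given a multiset of $N$ hyperplanes in $\RR^d$ and $t\ge2$, we can find in $N t^{O(1)}$ time a cover of $\RR^d$ by $O(t^d)$ relatively open, possibly unbounded simplices, each crossed by at most $N/t$ of the hyperplanes.
\end{theorem}

\begin{theorem}[see~\cite{agm}]\label{thm:maxplus}
Let $\omega$ be the exponent of matrix multiplication and fix $\varepsilon>0$. The $(\max,+)$-product of two $N\times N$ matrices with integer entries in $[-W,W]$ can be computed in $\tO(WN^{\omega+\varepsilon})$ time.
\end{theorem}

\begin{theorem}[{\cite[Corollary~2.2]{kl}}, after~\cite{avw}]\label{thm:thin}
Fix an integer $\beta\ge81$ and $\vartheta\in[0,1]$, and let $N\ge D^{6\beta}$. Given an $N\times D$ and a $D\times N$ integer matrix with entries of absolute value $N^{O(1)}$, any $Q\ge1$ specified entries of their product can be computed deterministically in time
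\[
\tO\bigl(ND^{6\beta}+N^{2\vartheta}Q^{1-\vartheta}D^{\log_2(1+6/\beta^\vartheta)}\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:thin}
For each $\eta\in(0,1]$ there is a $\kappa_0$ such that, if $N\ge D^{\kappa_0}$, the entries in Theorem~\ref{thm:thin} can be computed in $\tO(N^2/D+QD^\eta)$ time.
\end{corollary}
\begin{proof}
Set $\vartheta=\eta/3$, choose $\beta\ge 81$ with $\log_2(1+6/\beta^\vartheta)\le\vartheta$, and let $\kappa_0=6\beta+1$. The first term is at most $N^2/D$. Since $2\vartheta\le\eta(1-\vartheta)$, the second is at most $(N^2/D)^\vartheta(QD^\eta)^{1-\vartheta}\le N^2/D+QD^\eta$.
\end{proof}

\section{Reduced trees and the choices of the customers}\label{sec:reduced}

This section adapts the reduced trees of~\cite{cabello} and the candidate prices of~\cite{bgpw} to our needs.

Let $\Lambda$ be one plus the largest value of $d_\infty(r,v)$ over the customers $v$. An edge of price at least $\Lambda$ lies on no shortest path to a customer, so we only consider prices in $[0,\Lambda]$. Put $U=k\Lambda$, and let $\YY$ be the set of vectors $y$ with all coordinates in $[0,U]$.

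A \DEF{reduced tree} is a tree on $K$, rooted at $0$, whose parent map $\pa$ satisfies $d_\infty(t_{\pa(i)},s_i)<\infty$ for all $i\ge1$. There are $O(1)$ reduced trees. Given one of them and a price function $p$, define $W_0=y_0=0$ and
\[
W_i=W_{\pa(i)}+d_\infty(t_{\pa(i)},s_i),\qquad y_i=y_{\pa(i)}+p(e_i).
\]
Then there is a walk from $r$ to $t_i$ with fixed cost $W_i$ and toll $y_i$. The numbers $W_i$ do not depend on $p$, and $p$ and $y$ determine each other. Let $P\subseteq\YY$ be the polytope given by
\begin{equation}\label{eq:P}
0\le y_i-y_{\pa(i)}\le\Lambda,\qquad
y_{\pa(i)}+W_i\le y_j+W_j+d_\infty(t_j,s_i)\qquad(i\ge1,\ j\in K).
\end{equation}
Each nontrivial inequality here bounds $y_e$ for a single pair $e$.

For a customer $v$ and an \DEF{option} $j\in K$, put $b_{v,j}=\min\{\Lambda,\,W_j+d_\infty(t_j,v)\}$. We say that $v$ \DEF{prefers} $i$ to $j$ at $y$ if $(y_i+b_{v,i},b_{v,i},i)$ is lexicographically smaller than $(y_j+b_{v,j},b_{v,j},j)$. The most preferred option, $i(v,y)$, minimizes $y_j+b_{v,j}$ and has the largest $y_j$ among the minimizers. Define
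\[
\rev(y)=\sum_{v\text{ customer}}\phi(v)\,y_{i(v,y)}.
\]
For a pair $e=\{i,j\}$ with $i<j$, the \DEF{threshold} of $v$ is $\theta_{v,e}=b_{v,j}-b_{v,i}\in[-U,U]$. We have
\begin{equation}\label{eq:prefer}
v\text{ prefers $i$ to $j$}\quad\Longleftrightarrow\quad y_e<\theta_{v,e}\ \text{ or }\ y_e=\theta_{v,e}\ge0.
\end{equation}
All these data are obtained from $k+1$ runs of Dijkstra's algorithm in $G-E_P$, in $O(m+n\log n)$ time.

\begin{lemma}\label{le:reduction}
For every reduced tree and every $y\in P$, the corresponding price function satisfies $\rho(p)\ge\rev(y)$. For every price function $p$ with values in $[0,\Lambda]$, there is a reduced tree for which $y\in P$ and $\rho(p)\le\rev(y)$.
\end{lemma}
\begin{proof}
Let $y\in P$, and define $\psi(v)=\min_{j}\,(y_j+W_j+d_\infty(t_j,v))$ for all $v\in V$. The $j$th term, if finite, is the length of a walk from $r$ to $v$ with toll $y_j$. Hence $\psi(v)\ge d_p(r,v)$. On the other hand $\psi(r)=0$, and along any edge $\psi$ increases by at most the length of the edge. This is clear for edges of fixed cost. For $e_i$, the inequalities~\eqref{eq:P} give
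\[
\psi(t_i)\le y_i+W_i=y_{\pa(i)}+W_i+p(e_i)\le\psi(s_i)+p(e_i).
\]
Thus $\psi(v)=d_p(r,v)$.

For a customer $v$ the term $j=0$ is smaller than $\Lambda$, and all $y_j$ are nonnegative. So the minimizers in $\psi(v)$ are the minimizers of $y_j+b_{v,j}$. There is therefore a shortest walk to $v$ with toll $y_{i(v,y)}$. Its cycles have length $0$ and can be removed without changing the toll. The first claim follows from~\eqref{eq:rho}.

For the second claim, take a shortest path tree $T$ that earns $\rho(p)$. Let $\pa(i)$ be the index of the last priceable edge on the path of $T$ to $s_i$, or $0$ if there is none. If $\pa(i)=j\ge1$, then $s_j$ is a proper ancestor of $s_i$, so $\pa$ defines a reduced tree. A subpath of $T$ without priceable edges is a shortest path in $G-E_P$. By induction, the path of $T$ to $s_i$ has fixed cost $W_i$ and toll $y_{\pa(i)}$. It is a shortest path, so $y\in P$. In the same way, if $j$ is the index of the last priceable edge on the path to a customer $v$ (or $0$), this path has toll $y_j$ and length $y_j+W_j+d_\infty(t_j,v)$. Then $j$ is a minimizer, and $y_j\le y_{i(v,y)}$.
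\end{proof}

It remains to maximize $\rev$ over $P$ for each reduced tree. From now on the reduced tree is fixed and $P\neq\emptyset$. For a pair $e$, let $B_e$ consist of the thresholds $\theta_{v,e}$ and the $O(1)$ bounds on $y_e$ in~\eqref{eq:P}.

\begin{lemma}\label{le:vertex}
The maximum of $\rev$ over $P$ is attained at a point $y$ for which there is a spanning tree $T$ on $K$ with $y_e\in B_e$ for all $e\in T$.
\end{lemma}
\begin{proof}
Take any $y^*\in P$ and write $i(v)=i(v,y^*)$. Maximize the linear function $\sum_v\phi(v)y_{i(v)}$ over the points of $P$ that satisfy $y_{i(v)}+b_{v,i(v)}\le y_j+b_{v,j}$ for all $v$ and $j$. These points form a polytope that contains $y^*$. An optimal vertex $y$ has $\rev(y)\ge\sum_v\phi(v)y_{i(v)}\ge\rev(y^*)$.

The pairs with a tight inequality at $y$ form a connected graph on $K$. Otherwise we could shift the coordinates of a component not containing $0$ slightly in both directions, and $y$ would not be a vertex. So $y$ has the stated form. There are finitely many points of this form, and the lemma follows.
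\end{proof}

\section{Covering the prices with few cells}\label{sec:cover}

A \DEF{basic interval} is a single point or a bounded open interval. A customer $v$ is \DEF{active} on a basic interval $I$, for the pair $e$, if $I$ is not a point and $\theta_{v,e}\in I$. By~\eqref{eq:prefer}, a customer that is not active has the same preference between the two options of $e$ for all $y_e\in I$.

A \DEF{cell} is given by a basic interval $I_e\subseteq[-U,U]$ for each pair $e$. It consists of the vectors $y$ with $y_e\in I_e$ for all $e$. A cell is \DEF{good} if it is nonempty and
\begin{itemize}
\item[(G1)] for each pair $e$, at most $q$ customers are active on $I_e$;
\item[(G2)] no customer is active for all three pairs of a triple.
\end{itemize}

We build good cells from three kinds of objects. The \DEF{atoms} of a finite subset of $\RR$ are its points and the open intervals between consecutive points.

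\smallskip\noindent\emph{Slabs.}
For a pair $e$, sort the thresholds $\theta_{v,e}$, with repetitions, and select every $q$th one. The \DEF{slabs} of $e$ are the atoms of the set formed by these values and $\pm U$. There are $O(q)$ slabs, and at most $q$ customers are active on each.

\smallskip\noindent\emph{Subslabs.}
For each triple $\tau$ and pair $e\subset\tau$, fix another pair $e'\subset\tau$. For a slab $I$ of $e$, the \DEF{subslabs} of $(\tau,e,I)$ are the atoms of
\[
\{-U,U\}\cup\{\theta_{v,e'}\mid v\text{ is active on $I$ for $e$}\}.
\]
They are $O(q)$ intervals for the value $y_{e'}$.

\smallskip\noindent\emph{Tiles.}
For each triple $\tau$, fix two of its pairs $e,e'$. Apply Theorem~\ref{thm:bbd} to the set formed by the points $(\theta_{v,e},\theta_{v,e'})$ and the corners of $[-U,U]^2$. For each region, draw the lines through the sides of its rectangles and the two axis-parallel lines through its interior point, if it has one. The vertices, open edges and open rectangles of this grid that lie in the closure of the region are \DEF{tiles} of $\tau$. The \DEF{size} of a tile is the size of its region, which is at least the length of each side of the tile. There are $O(n)=O(q^2)$ tiles, and they cover all possible values of $(y_e,y_{e'})$.

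\smallskip
A \DEF{certificate} for $\tau$ is either a tile of $\tau$, or a slab $I$ of a pair $e\subset\tau$ together with a subslab of $(\tau,e,I)$. In both cases it assigns basic intervals to two pairs of $\tau$, and no customer is active on both. A \DEF{signature} consists of a slab for each pair and a certificate for each triple. If we intersect, for each pair, all intervals that a signature assigns to it, we get a good cell or the empty set.

We need the following packing property, which holds for every $w\ge0$.
\begin{itemize}
\item[($*$)] A closed interval of length $kw$ meets $O(1)$ atoms of length at least $w$ of any one set. A closed square of side $kw$ meets the closures of $O(1)$ tiles of size at least $w$.
\end{itemize}
The first part holds because atoms are disjoint. The second follows from Theorem~\ref{thm:bbd}; if $w=0$, apply the theorem with the smallest size of a region in place of $w$. The atoms in ($*$) can be listed in $\tO(q)$ time for any family of slabs or subslabs. The tiles can be listed in $\tO(1)$ time by Theorem~\ref{thm:range}, if we store each tile as its four bounding coordinates and its size.

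\begin{lemma}\label{le:cover}
In $\tO(q^{k+1})$ time we can construct $O(q^k)$ good cells that cover $\YY$.
\end{lemma}
\begin{proof}
Fix $y\in\YY$. We describe a process that records a signature whose cell contains $y$. Each of its choices is taken from a list that depends only on the earlier choices, and not otherwise on $y$. The algorithm follows all possible sequences of choices.

The process keeps a forest $\FF$ on $K$, initially without edges. Each edge $e$ of $\FF$ carries an interval that contains $y_e$. Let $w$ be the largest length of these intervals, with $w=0$ at the start. A pair or triple is \emph{internal} if it lies in one component of $\FF$, and \emph{external} otherwise. For each internal pair $e$, adding the intervals along a path of $\FF$ gives a known closed interval of length $kw$ that contains $y_e$.

Below, slabs and subslabs are always those determined by $y$. For each triple we also fix one tile that contains the projection of $y$. Define the \emph{scale} of the external pairs and triples as follows.
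\begin{itemize}
\item The scale of a pair is the length of its slab.
\item The scale of a triple that meets three components is the size of its tile.
\item Any other external triple $\tau$ contains exactly one internal pair $e$, with slab $I$. Its scale is the larger of the size of its tile and the length of the subslab of $(\tau,e,I)$.
\end{itemize}
When $\FF$ grows, the scale of a pair or triple that stays external does not decrease. We maintain two invariants, both true at the start:
\begin{itemize}
\item[(a)] the slab of each internal pair has been recorded, and so has a certificate satisfied by $y$ for each internal triple;
\item[(b)] each external pair or triple has scale at least $w$.
\end{itemize}

While $\FF$ is disconnected, take an external pair or triple of smallest scale $\mu$. There are $O(1)$ possibilities for which one it is. We extend $\FF$ in one of three ways.
\begin{enumerate}
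\item For a pair, add it to $\FF$ with its slab. There are $O(q)$ possibilities.
\item For a triple $\tau$ with an internal pair $e$, the slab $I$ of $e$ is known by (a). Add the pair $e'$ to $\FF$ with the subslab of $(\tau,e,I)$. There are $O(q)$ possibilities.
\item For a triple that meets three components, add the two pairs of its tile to $\FF$, with the two sides of the tile. There are $O(q^2)$ possibilities.
\end{enumerate}
In each case $\FF$ remains a forest. The new intervals have length at most $\mu$, and so do the old ones by (b). Hence the new value of $w$ is at most $\mu$. Every pair or triple that was external before this step therefore had scale at least the new $w$. In particular (b) is preserved.

We now restore (a). Consider a pair that has just become internal. Its slab has length at least $w$ and meets a known interval of length $kw$. By ($*$) there are $O(1)$ possibilities, and we record the right one. Consider next a triple that has just become internal. If its tile has size at least $w$, we record the tile. It meets a known square of side $kw$, so there are $O(1)$ possibilities. Otherwise the triple had an internal pair before this step, with a recorded slab, and its subslab has length at least $w$. We record this slab and subslab, again from $O(1)$ possibilities.

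When $\FF$ is connected we have a signature. Each of the $k$ edges of $\FF$ contributed a factor $O(q)$ to the number of possibilities, and all other choices together a factor $O(1)$. So the tree of choices has $O(q^k)$ nodes. After $\tO(n)$ preprocessing, we spend $\tO(q)$ time per node. Empty cells are detected in constant time each and discarded.
\end{proof}

\begin{lemma}\label{le:pairwise}
After $\tO(n)$ preprocessing, given a good cell $\Delta$, we can compute in $\tO(q)$ time a function $f_e$ with $O(q)$ pieces for each pair $e$, such that
\[
F(y):=\sum_e f_e(y_e)
\]
equals $\rev(y)$ on $\Delta\cap P$ and is negative elsewhere. Moreover $|f_e|\le3U\Phi$. If costs and demands are integers, then $f_e$ maps integers to integers.
\end{lemma}
\begin{proof}
For a customer $v$, say that $i$ \emph{beats} $j$ if $v$ prefers $i$ to $j$ for every value of $y_{\{i,j\}}$ in $I_{\{i,j\}}$. By~\eqref{eq:prefer}, this means that $b_{v,j}-b_{v,i}$ lies in a certain ray, which depends only on $\Delta$, $i$ and $j$. Call $v$ \emph{settled on $i$} if $i$ beats all other options. Such a customer pays $\phi(v)y_i$ throughout $\Delta$. As in~\cite{cabello}, the total demand settled on $i$ is given by one query of Theorem~\ref{thm:range} on the points $(b_{v,j}-b_{v,i})_{j\ne i}$.

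A customer that is active for no pair is settled on its most preferred option at any point of $\Delta$. So by (G1) there are $O(q)$ unsettled customers, and we find them in the sorted lists of thresholds. Let $v$ be one of them. For $y\in\Delta$ the option $i(v,y)$ is unbeaten. Any two unbeaten options form a pair for which $v$ is active, so by (G2) there are at most two. If there is only one, $i$, then $v$ pays $\phi(v)y_i$. If there are two, $i<j$, then $v$ pays
\[
\phi(v)\,y_j+\phi(v)\,y_{\{i,j\}}\cdot[v\text{ prefers $i$ to $j$}],
\]
where the bracket is $1$ if the condition holds and $0$ otherwise. The second term is a function of $y_{\{i,j\}}$ with two pieces. Also $y_j=-y_{\{0,j\}}$ for $j\ge1$.

Let $f_e$ be the sum of all terms that depend on $y_e$. It has $O(q)$ pieces and is computed by sorting. For arguments in $[-U,U]$, the absolute values of all terms add up to at most $2U\Phi$. Finally, redefine $f_e$ as $-3U\Phi$ wherever its argument is outside $I_e$ or violates~\eqref{eq:P}.
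\end{proof}

Take a good cell and a spanning tree $T$ on $K$ such that the list $L_e=B_e\cap I_e$ is nonempty for each $e\in T$. By (G1) these lists have at most $q+O(1)$ entries. We repeat entries so that all have the same length $\ell=\Theta(q)$. Each of the $\ell^k$ ways of choosing $y_e\in L_e$ for all $e\in T$ determines a vector $y$, which we call a \DEF{candidate}. The \DEF{cell problem} is to find a candidate that maximizes $F$. No answer is required if all candidates have negative value.

\begin{lemma}\label{le:cells}
If the cell problem can be solved in time $S\ge q$, then \StackSPT can be solved in time $O(m)+\tO(q^kS)$.
\end{lemma}
\begin{proof}
Solve the cell problem for each reduced tree, each cell of Lemma~\ref{le:cover} and each of the $O(1)$ trees $T$, and keep the best answer. A candidate of nonnegative value lies in $P$ and has $F(y)=\rev(y)$. The point of Lemma~\ref{le:vertex} has nonnegative revenue and is a candidate in a cell that contains it. By Lemma~\ref{le:reduction}, the best answer gives an optimal price function.
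\end{proof}

Trying all candidates gives $S=\tO(q^k)$ and total time $O(m)+\tO(n^k)$. The rest of the paper gives faster algorithms for the cell problem.

\section{Algorithm for integer costs and demands}

\begin{lemma}\label{le:groups}
Let $T$ be a tree on $K$ rooted at $0$. We can partition $\{1,\dots,k\}$ into three groups of at most $\lceil k/3\rceil$ vertices, so that at most $2\log_2(k+1)+2$ of these vertices have a child in another group.
\end{lemma}
\begin{proof}
List the vertices in preorder, always visiting a child with largest subtree last. Omit the root and cut the list into three consecutive groups. It suffices to show that any prefix of the preorder has at most $\log_2(k+1)+1$ vertices with a child outside the prefix.

Let $z$ be the last vertex of the prefix. Any such vertex $a\ne z$ is an ancestor of $z$, and the child of $a$ that leads to $z$ is not its last child. The subtree of that child has at most half as many vertices as the subtree of $a$. This can happen at most $\log_2(k+1)$ times on the path to $z$.
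\end{proof}

\begin{theorem}\label{thm:integer}
Fix $k\ge2$. If all costs and demands are integers at most $M$, then \StackSPT can be solved in time
\[
O\bigl(m+n^{(3+\omega)k/6}\,(nM)^{2\log_2(k+1)+5}\bigr),
\]
where $(3+\omega)/6\le7/8$.
\end{theorem}
\begin{proof}
Consider a cell problem. All candidates are integer vectors, and those of nonnegative value lie in $\YY$. Apply Lemma~\ref{le:groups} to $T$, and let $Z$ be the set of nonroot vertices with a child in another group. We try all $(U+1)^{|Z|}$ guesses for the coordinates $y_i$ with $i\in Z$.

Fix a guess. The parent of a vertex is in the same group or has a known coordinate. So the coordinates of a group are determined by the list entries on the edges from its vertices to their parents. This gives at most $N=\ell^{\lceil k/3\rceil}$ assignments for each group, and we discard those that contradict the guess. The triples of remaining assignments give exactly the candidates that agree with the guess.

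Each term $f_e(y_e)$ depends on at most two groups. Hence the triple $(a,b,c)$ has value $F_1[a,b]+F_2[b,c]+F_3[a,c]$, for three integer matrices with entries of absolute value $O(U\Phi)$ that we build in $\tO(N^2)$ time. The $(\max,+)$-product of $F_1$ and $F_2$ gives the best $a$ and $c$, and a scan gives $b$. By Theorem~\ref{thm:maxplus}, the cell problem takes time
\[
S=\tO\bigl(U^{2\log_2(k+1)+3}\,\Phi\,q^{(\omega+\varepsilon)(k+2)/3}\bigr).
\]
Now apply Lemma~\ref{le:cells} with $U=O(nM)$, $\Phi\le nM$ and $q=O(\sqrt n)$. For small $\varepsilon$, one more factor $nM$ absorbs $n^{\omega/3+\varepsilon(k+2)/6}$ and the logarithms. The last claim is the bound $\omega\le9/4$ of~\cite{openai,pass}.
\end{proof}

\section{Searching in sums of point sequences}\label{sec:search}

With real data we can neither guess coordinates nor use Theorem~\ref{thm:maxplus}. This section provides a replacement. None of its constants depends on $k$.

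There are $N$ \emph{rows}, $N$ \emph{columns} and an integer $g\ge2$. Each row $I$ has points $X_I(1),\dots,X_I(g)\in\RR^2$, and each column $J$ has points $Y_J(1),\dots,Y_J(g)\in\RR^2$. At the \emph{position} $(I,J)$ we consider the $g$ points
\[
(x_a,z_a)=X_I(a)+Y_J(a),\qquad a=1,\dots,g.
\]
Let $\gamma$ be a constant positive integer. A \DEF{test} specifies at most $\gamma$ indices and a Boolean condition on the signs of at most $\gamma$ polynomials, of degree at most $\gamma$, in the coordinates of the points with these indices. It has value $0$ or $1$ at each position. A \DEF{counter} is a sum of at most $g^\gamma$ tests.

\begin{lemma}\label{le:count}
For each $\gamma$ there is a $\kappa$ with the following property. If $N\ge g^\kappa$ and at most $g^\gamma$ counters are given, then any $Q$ requests, each for the value of one counter at one position, can be answered in $\tO(N^2+Qg^{1/4})$ total time.
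\end{lemma}
\begin{proof}
Consider one test. For a row $I$, let $\xi_I\in\RR^d$ be the vector of all monomials of degree at most $\gamma$ in the coordinates of the relevant points $X_I(a)$. The dimension $d$ depends only on $\gamma$. For a fixed column, each polynomial of the test is an affine function of $\xi_I$. The zero sets of the nonconstant ones give at most $\gamma$ hyperplanes per column.

Apply Theorem~\ref{thm:cutting} to all these hyperplanes with $t=g^{2\gamma}$. Assign each row $I$ to one simplex containing $\xi_I$. For each simplex $\sigma$ that receives a row, choose one such row $I_\sigma$. Let $A[I,\sigma]$ be $1$ if $I$ is assigned to $\sigma$ and $0$ otherwise, and let $B[\sigma,J]$ be the value of the test at $(I_\sigma,J)$. Then $(AB)[I,J]$ is the value of the test at $(I,J)$, unless a hyperplane of $J$ crosses the simplex of $I$. There are $O(N^2/t)$ such exceptional positions. We find the columns that cross each simplex by brute force, and compute the error at each exceptional position directly.

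There are at most $t$ tests altogether. So this takes $Ng^{O(1)}+O(N^2)$ time in total, which is $O(N^2)$ for large $\kappa$. We add up the errors by counter and position and store them in a search tree.

For each counter, place the matrices $A$ of its tests side by side and stack the matrices $B$. Up to the stored errors, the counter is then the product of an $N\times D$ and a $D\times N$ zero-one matrix. After padding, $D=g^{\gamma'}$ for an integer $\gamma'\ge\gamma$ that depends only on $\gamma$. Apply Corollary~\ref{cor:thin} with $\eta=1/(4\gamma')$ to each counter; this is allowed if $\kappa\ge\kappa_0\gamma'$. These applications take $\tO(g^\gamma N^2/D+QD^\eta)=\tO(N^2+Qg^{1/4})$ time together.
\end{proof}

Next suppose we have a set of at most $g^\gamma$ \emph{items} and a family of at most $g^\gamma$ binary relations on it. For each relation $\prec$ and items $a,a'$, the statement $a\prec a'$ is given by a test. A \DEF{search} specifies a position, a relation that is a strict linear order at this position, and an initial segment of this order. The segment is given by a constant-time membership procedure. The search asks for the last item inside the segment and the first item outside it, when they exist.

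\begin{lemma}\label{le:search}
For each $\gamma$ there is a $\kappa$ such that, if $N\ge g^\kappa$, any $Q$ searches can be answered in $\tO(N^2+Qg^{1/4})$ total time.
\end{lemma}
\begin{proof}
Consider one search. We keep an item $a^-$ inside the segment and an item $a^+$ outside it. Initially these are two sentinels, placed before and after all items. Let $C=\{a\mid a^-\prec a\prec a^+\}$. The search is finished when $C$ is empty.

Number the items in a fixed way. For a range $Z$ of consecutive numbers, put
\[
\mu(Z)=|C\cap Z|,\qquad
\nu(Z)=\bigl|\{(a',a,a'')\mid a\in Z,\ a^-\prec a'\preceq a\preceq a''\prec a^+\}\bigr|.
\]
For a larger constant in place of $\gamma$, both are counters. They are determined by the relation, $a^-$, $a^+$ and $Z$, so all searches draw on one family of $g^{O(\gamma)}$ counters.

Let $h=|C|>0$. The $j$th item of $C$ in the order $\prec$ contributes $j(h+1-j)$ to $\nu$, and items outside $C$ contribute nothing. For the full range we therefore have $\nu/\mu=(h+1)(h+2)/6$. If a range with $\mu>0$ is halved, one half has $\mu>0$ and a ratio $\nu/\mu$ that is at least as large. After $O(\log g)$ halvings we reach an item $a\in C$ whose rank $j$ satisfies $j(h+1-j)\ge h^2/6$. Both $j$ and $h+1-j$ are then at least $h/6$. We check whether $a$ is in the segment and replace $a^-$ or $a^+$ by $a$. This removes at least a sixth of $C$.

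So each search needs $O(\log^2g)$ counter values. We run all searches in parallel and apply Lemma~\ref{le:count} once per step.
\end{proof}

An \DEF{extreme query} specifies a position, a nonempty interval $R$ and a real number $\lambda$. It asks for an index $a$ that maximizes $z_a+\lambda x_a$ subject to $x_a\in R$, if there is one. The comparisons it requires are not tests, because they involve $R$ and $\lambda$, which belong to neither the row nor the column. We first replace $R$ and $\lambda$ by indices.

\begin{lemma}\label{le:extreme}
There is an absolute constant $\kappa\ge2$ such that, if $N\ge g^\kappa$, any $Q$ extreme queries can be answered in $\tO(N^2+Qg^{1/4})$ total time.
\end{lemma}
\begin{proof}
We use Lemma~\ref{le:search} in three stages, each applied to all queries at once.

First order the indices lexicographically by $(x_a,a)$. Two searches find the first index $a_1$ and the last index $a_2$ with $x$-coordinate in $R$, or show that there is none. From now on, $x_a\in R$ if and only if $x_{a_1}\le x_a\le x_{a_2}$.

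Next, for indices $a,a'$, define
\[
\lambda_{aa'}=\frac{z_a-z_{a'}}{x_{a'}-x_a}\ \text{ if }x_a<x_{a'},\qquad \lambda_{aa'}=-\infty\ \text{ otherwise}.
\]
Order the $g^2$ items $(a,a')$ by $(\lambda_{aa'},a,a')$. After clearing denominators, each comparison is a test. One search finds the last item $(b,b')$ with $\lambda_{bb'}\le\lambda$. It exists because $\lambda_{11}=-\infty$. Whenever $x_a<x_{a'}$, we now have
\begin{equation}\label{eq:slope}
z_a+\lambda x_a\le z_{a'}+\lambda x_{a'}
\iff \lambda_{aa'}\le\lambda
\iff \lambda_{aa'}\le\lambda_{bb'}.
\end{equation}

Finally, order the indices by $([x_a\in R],\,z_a+\lambda x_a,\,x_a,\,a)$. The first component is decided using $a_1$ and $a_2$. Two indices that agree in it are compared by~\eqref{eq:slope} if their $x$-coordinates differ, and by $(z_a,a)$ otherwise. So this order is one of $g^4$ relations given by tests, indexed by $(a_1,a_2,b,b')$. One more search finds its last item, which answers the query.
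\end{proof}

\section{Algorithm for real costs and demands}

Let $\kappa$ be the constant of Lemma~\ref{le:extreme}. We may assume that $n$ is large enough for the block sizes below to be at least $2$. Call closed intervals $R_1,\dots,R_a$ \DEF{ordered} if $\max R_i\le\min R_{i+1}$ for all $i$. Ordered intervals have at most $a+b$ incidences with the pieces of a function with $b$ pieces, and a merge finds these incidences in $O(a+b)$ time.

We give two algorithms for the cell problem. The first works for all $k$, and the saving of the second grows with $k$.

\begin{lemma}\label{le:two}
For $k\ge2$, the cell problem can be solved in $\tO(q^{k-1/(6\kappa)})$ time.
\end{lemma}
\begin{proof}
Choose two edges of $T$, and try all $\ell^{k-2}$ choices of entries on the other edges. Removing the two edges leaves three components, which these edges join in a path. Orient both edges along this path, and let $\alpha$ and $\beta$ be the differences of $y$ across them. Up to sign and a known additive constant, each $y_e$ is $0$, $\alpha$, $\beta$ or $\alpha+\beta$. So we have to maximize
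\[
F_1(\alpha)+F_2(\beta)+H(\alpha+\beta),
\]
where $\alpha$ and $\beta$ range over lists of length $\ell$ and the three functions have $O(\ell)$ pieces.

Sort both lists and cut each into $N=\lceil\ell/g\rceil$ blocks of $g=\lfloor\ell^{1/(3\kappa)}\rfloor$ consecutive entries, repeating the last entry if necessary. The blocks of the first list are the rows and those of the second are the columns. Let $\alpha_{I,a}$ be the $a$th entry of row $I$, and $\beta_{J,b}$ the $b$th entry of column $J$. With the $g^2$ indices $(a,b)$, put
\[
X_I(a,b)=(\alpha_{I,a},F_1(\alpha_{I,a})),\qquad Y_J(a,b)=(\beta_{J,b},F_2(\beta_{J,b})).
\]
Let $R_{IJ}$ be the smallest closed interval containing all sums $\alpha_{I,a}+\beta_{J,b}$. For each piece of $H$ that meets $R_{IJ}$, we ask an extreme query at $(I,J)$ with the interval and slope of that piece. One of the answers is a maximizer.

On each of the $2N-1$ diagonals where $I-J$ is constant, the intervals $R_{IJ}$ are ordered. Hence there are $O(N\ell)$ queries. As $N\ge(g^2)^\kappa$, Lemma~\ref{le:extreme} answers them in time $\tO(N^2+N\ell g^{1/2})=\tO(\ell^2/g^{1/2})$. Multiplying by $\ell^{k-2}$ gives the bound.
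\end{proof}

\begin{lemma}\label{le:split}
Let $h\ge1$. The edges of a tree with at least $5h-2$ edges can be partitioned into three subtrees $T_1,T_2,T_3$, each with at least $h$ edges, so that $T_2$ shares a vertex with each of the other two.
\end{lemma}
\begin{proof}
Root the tree and take a lowest vertex with at least $h$ edges below it. Each branch at this vertex, formed by the edge to a child and everything below that child, has at most $h$ edges. Collect branches until they have at least $h$ edges. They form a subtree with at most $2h-1$ edges, and the other edges form a subtree with at least $3h-1$. Splitting the latter in the same way leaves at least $h$ edges. The union of the three subtrees is connected, so one of them meets both others.
\end{proof}

\begin{lemma}\label{le:three}
For $k\ge8$, the cell problem can be solved in $\tO(q^{k-k/(10\kappa)})$ time.
\end{lemma}
\begin{proof}
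Let $h=\lfloor(k+2)/5\rfloor$, so that $h\ge2$ and $h\ge k/7$. Split $T$ by Lemma~\ref{le:split}. Let $i_1$ be a common vertex of $T_1$ and $T_2$, and $i_3$ a common vertex of $T_2$ and $T_3$. Leave exactly $h$ edges free in each subtree, and try all $\ell^{k-3h}$ choices of entries on the other edges.

Each subtree now has $N=\ell^h$ assignments. We denote those of $T_1$, $T_2$, $T_3$ by $I$, $a$, $J$, respectively. The difference $x_a=y_{i_1}-y_{i_3}$ depends only on $a$. If both elements of a pair $e$ lie in $T_1\cup T_2$, then $y_e$ depends only on $(I,a)$. If both lie in $T_2\cup T_3$, it depends only on $(a,J)$. Any other pair has an element $i$ in $T_1$ and an element $j$ in $T_3$, and
\[
y_i-y_j=(y_i-y_{i_1})+x_a+(y_{i_3}-y_j).
\]
The first summand depends only on $I$ and the last only on $J$. Therefore the value of the candidate $(I,a,J)$ has the form
\[
F_1(I,a)+F_2(a,J)+H_{IJ}(x_a),
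\]
where each function $H_{IJ}$ has $O(\ell)$ pieces. We compute $F_1$, $F_2$ and all $H_{IJ}$ in $\tO(N^2\ell)$ time.

Sort the assignments $a$ by $x_a$ and cut them into blocks of $g=\lfloor N^{1/\kappa}\rfloor$, repeating the last one if necessary. For each block we apply Lemma~\ref{le:extreme} to the points
\[
X_I(a)=(x_a,F_1(I,a)),\qquad Y_J(a)=(0,F_2(a,J)),
\]
with $a$ in the block. At each position $(I,J)$ we ask one extreme query for each piece of $H_{IJ}$ that meets the interval spanned by the values $x_a$ of the block, using the interval and slope of the piece. One of the answers is a maximizer.

The intervals spanned by the blocks are ordered. So each position gives rise to $O(N/g+\ell)$ queries over all blocks. Both $\ell$ and $g$ are at most $\sqrt N$, and hence $\ell\le N/g$. The total time is
\[
\tO\Bigl(N^2\ell+\frac Ng\,N^2+\frac{N^3}g\,g^{1/4}\Bigr)=\tO\bigl(N^3/g^{3/4}\bigr)=\tO\bigl(\ell^{3h-3h/(4\kappa)}\bigr).
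\]
Multiplying by $\ell^{k-3h}$ and using $3h/4\ge k/10$ gives the bound.
\end{proof}

\begin{theorem}\label{thm:real}
There is an absolute constant $\delta>0$ with the following property. For every fixed $k\ge2$, an instance of \StackSPT with $n$ vertices, $m$ edges, $k$ priceable edges and real costs and demands can be solved deterministically in $O(m+n^{(1-\delta)k})$ time on a real RAM.
\end{theorem}
\begin{proof}
We use Lemma~\ref{le:cells} and $q=O(\sqrt n)$. For $k\le7$, Lemma~\ref{le:two} gives time $O(m)+\tO(n^{k-1/(12\kappa)})$. For $k\ge8$, Lemma~\ref{le:three} gives time $O(m)+\tO(n^{k-k/(20\kappa)})$. With $\delta=1/(100\kappa)$, both exponents are strictly smaller than $(1-\delta)k$.
\end{proof}

We finish with the connection to convolution. Computing the maximum in the next lemma solves the problem \textsc{MaxConv UpperBound}, which is subquadratically equivalent to $(\min,+)$-convolution~\cite{cmww}. So any proof of Theorem~\ref{thm:real} for $k=2$ yields a truly subquadratic real RAM algorithm for the $(\min,+)$-convolution of polynomially bounded integers.

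\begin{lemma}\label{le:conv}
Let $n,M\ge1$ be integers, and let $A_1,A_2,A_3$ be integer sequences indexed by $0,\dots,n$ with values in $[0,M]$. In $O(n)$ time we can construct an instance of \StackSPT with $k=2$, integer costs and rational demands, whose optimal revenue is
\[
84nM+\max_{i+j\le n}\bigl(A_1[i+j]+A_2[i]+A_3[j]\bigr).
\]
\end{lemma}
\begin{proof}
Let $C=7nM$. For $0\le i\le n$, put
\[
D_1(2n+i)=\frac{C+A_1[i]}{2n+i},\quad
D_3(n+i)=\frac{C+A_3[i]}{n+i},\quad
D_2(n+i)=\frac{10C+A_2[i]}{n+i}-D_3(n).
\]
Since $C>3nM$, each $D_a$ is positive and decreasing on its $n+1$ \emph{listed} arguments. Extend it to all integers by its first value on the left and by $0$ on the right.

The priceable edges go from $r$ to two vertices $t_1,t_2$ of demand $0$. For each $a$ and each listed argument $\theta$ of $D_a$, create a customer of type $a$ with demand $D_a(\theta)-D_a(\theta+1)$. For types $1$, $2$ and $3$, its incoming edges from $(r,t_1,t_2)$ have costs
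\[
(1+\theta,\,1,\,\infty),\qquad(1+\theta,\,\infty,\,1),\qquad(1+\theta+2n,\,1,\,1+\theta),
\]
respectively, where $\infty$ means that the edge is absent.

By Lemmas~\ref{le:reduction} and~\ref{le:vertex}, it suffices to consider integer prices $y_1,y_2$. If $y_2>2n$, type $1$ pays at most $C+M$ in total, type $2$ pays nothing, and type $3$ pays at most $4nD_3(n)\le4(C+M)$. The sum is less than $12C$. If $y_2\le2n$, the revenue is
\[
y_1D_1(y_1)+y_2\bigl(D_2(y_2)+D_3(n)\bigr)+(y_1-y_2)D_3(y_1-y_2).
\]
When all three arguments are listed, with $y_2=n+i$ and $y_1-y_2=n+j$, this equals $12C+A_1[i+j]+A_2[i]+A_3[j]$. In general the three terms are at most $C+M$, $10C+M$ and $C+M$, and a term with an unlisted argument is at least $C/(2n)>3M$ below its bound. In that case the revenue is less than $12C$.
\end{proof}

\end{document}
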